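\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Single-Server Pliable Private Information Retrieval\\ with an Uncertain Catalogue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pliable Private Information Retrieval (PPIR) lets a user obtain some new message from one of $\Gamma$ classes while hiding the class from the server. Rayer, Rajput and Rajan [arXiv:2404.04820] showed that it can help if the side information is identifiable, i.e., if the user knows the indices of the messages it holds. Such a user also knows which indices are in use at the server. We ask how accurate this second piece of knowledge must be. In our model a class has $\mu$ messages and $\mu+e$ possible labels. The user knows the labels of its own $k$ messages, but not which $e$ labels are vacant. We consider one-round schemes that hide the class perfectly, but need not hide the side information. We count the average download and assume that $\eta\geq1$ classes have no vacancies.

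We prove that the zero-error capacity is at least $1/(\Gamma-\eta+1)$, the rate conjectured by Obead, Lin and Rosnes, with equality exactly when $e\geq k$ in every other class. We then find two thresholds when $\Gamma>\eta$ is fixed and the other classes have equal parameters. For fixed $e\geq 1$ and $\mu-k\to\infty$, the zero-error capacity tends to $1$ once $k$ exceeds a constant multiple of $(\mu-k)^{2e/(2e+1)}$, and it is at most $1/2+o(1)$ when $k$ is of smaller order. Thus a single vacancy raises the side information needed for rate one from one message per class to order $\mu^{2/3}$. If a vanishing failure probability is allowed, and $k\to\infty$ with $k\leq\mu/9$, the rate can tend to $1$ if and only if $e=o(\sqrt{k})$. All converses cover nonlinear schemes.
\end{abstract}

\section{Introduction}
A user of a content library usually knows the names of the files it has stored. It is less likely to know exactly which other names the library contains. Without a privacy requirement this matters little, since the user can list what it has and ask for anything else. It matters a great deal in Pliable Private Information Retrieval (PPIR), where the user wants any new message from a class that must remain secret. An efficient PPIR query hides a message that the user lacks among messages that it holds. The held messages certainly exist, whereas the name of the other one is a guess, and a wrong guess exposes the desired class. This paper asks how much uncertainty about the server's catalogue a user can tolerate.

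\subsection{Prior Work}
Private Information Retrieval is due to Chor et al.\ \cite{CKGS}. Kadhe et al.\ \cite{Kadhe} showed that side information unknown to a single server reduces the download. Obead and Kliewer \cite{OK} introduced PPIR.

Obead, Lin and Rosnes \cite{OLR} considered a user holding $k_i$ of the $\mu_i$ messages of Class $i$, each labelled by a random identifier. When the class and the side information must be hidden jointly, they found the linear capacity to be $[\sum_i\min\{k_i+1,\mu_i-k_i\}]^{-1}$. They conjectured \cite[Remark 2]{OLR} that rate $1/(\Gamma-\eta+1)$ is achievable if the side information is identifiable in $\eta$ of the $\Gamma$ classes.

Rayer, Rajput and Rajan \cite{RRR} studied that case, requiring only the class to be hidden. Under conditions on the parameters, they gave a scheme of rate
\begin{equation}\label{eq:RRR}
\frac{1}{(k_{un}+1)(\Gamma-\eta+1)},
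\end{equation}
where $k_{un}$ is the largest $k_i$ among the unidentifiable classes. They also remarked that the conjectured rate is hard to reach.

Our main tool is bounded indistinguishability, which Bogdanov et al.\ \cite{BIVW} related to polynomial approximation. We also use a standard fact about inclusion matrices \cite{Gottlieb}, the acyclic-set argument of index coding \cite{BBJK}, and a classical branching count of transversals \cite{EL}. Section IV adapts the Chebyshev approximation of \cite{LN,NS} and the dual polynomial of \v{S}palek \cite{Spalek}.

\subsection{Contributions and organization}
We give each class $e$ more labels than messages and hide the vacant labels from the user. The case $e=0$ is an identifiable class of \cite{RRR}, and a very large $e$ gives the random identifiers of \cite{OLR}. We are not aware of earlier work on the range in between. Our results concern one-round schemes, perfect privacy of the class alone, average download, and $\eta\geq1$ classes without vacancies.
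\begin{itemize}
\item The conjectured rate is achievable when the query may use the labels. It is the zero-error capacity exactly when each other class has at least as many vacancies as side information messages (Theorem \ref{t1}).
\item Let the other classes share the parameters $(\mu,k,e)$, with $\Gamma$ and $e$ fixed and $\mu-k\to\infty$. The zero-error threshold for rate one is $k\asymp(\mu-k)^{2e/(2e+1)}$ (Theorem \ref{t2}). If $k$ is at most a small enough power of $\mu$, one vacancy per class is asymptotically as harmful as any number (Theorem \ref{t3}).
\item With $\Gamma$ fixed, $k\to\infty$, $k\leq\mu/9$ and vanishing failure probability, the threshold for rate one is $e\asymp\sqrt{k}$ (Theorem \ref{t4}).
\end{itemize}
Section II sets up the model. Section III treats zero error, Section IV allows failures, and Section V concludes.

\section{System Model and Problem Setting}
\subsection{System Model}
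There are $\Gamma\geq2$ classes. Class $i$ has a set $\Lambda_i$ of $N_i=\mu_i+e_i$ labels, and these sets are disjoint. A uniformly random $e_i$-subset $Z_i\subseteq\Lambda_i$ is \emph{vacant}. Under every other label $x$ the server stores a message $W^{(x)}$. The messages are independent and uniform on $\mathbb F_q^L$.

The user holds the messages labelled by a uniformly random $k_i$-subset $S_i\subseteq\Lambda_i\setminus Z_i$, where $1\leq k_i<\mu_i$. Its desired class $V$ is uniform on $[\Gamma]$. The pairs $(S_i,Z_i)$, the class $V$ and the message contents are independent.

Put $S=\bigcup_i S_i$ and $Z=\bigcup_i Z_i$. The parameters and label sets are public. Only the user knows $(V,S)$, and only the server knows $Z$. Given $S$, the set $Z_i$ is uniform among the
\[B_i=\binom{N_i-k_i}{e_i}\]
subsets of $\Lambda_i\setminus S_i$ of size $e_i$.

\begin{example}
Without vacancies, rate one is achieved as follows \cite{OLR,RRR}. The user names a label it lacks in the desired class and a label it holds in each other class, and the server returns the sum of these messages. Now let $\mu_i=5$, $k_i=2$ and $e_i=1$. The label named in the desired class is vacant with probability $1/4$, while the others never are. Thus the scheme loses privacy as well as correctness.
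\end{example}

\subsection{Problem Setting}
The user sends one query $Q$ from a finite alphabet, generated from $(V,S)$ and private randomness. The server returns a string $A$ over $\mathbb F_q$ that is a function of $Q$, $Z$ and the stored messages $W$. Its length is determined by $(Q,Z)$. A header discloses $Z$ together with the answer. As usual, neither the upload nor this header, whose size is independent of $L$, is counted. Privacy means
\begin{equation}\label{eq:priv}
I(V;Q,Z,W,A)=0,
\end{equation}
which is equivalent to $I(V;Q,Z)=0$.

A value $(v,s,z,\omega)$ of $(V,S,Z,Q)$ with positive probability \emph{succeeds} if some $w\in\Lambda_v\setminus(s\cup z)$ satisfies
\begin{equation}\label{eq:rec}
H\big(W^{(w)}\,\big|\,A,(W^{(x)})_{x\in s},Q=\omega,Z=z\big)=0.
\end{equation}
We then say that it \emph{recovers} $w$. A scheme has \emph{zero error} if every such value succeeds.

\begin{definition}
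The rate of a scheme is $R=L/D$, where $D$ is the expected length of $A$. The capacity $C$ is the supremum of $R$ over all $L$ and all private zero-error schemes.
\end{definition}

\begin{remark}
As in \cite{OLR,RRR}, there is only one round. A user allowed to download the catalogue first would have $e_i=0$ in every class.
\end{remark}

\section{Main Results}
From now on $e_i=0$ for $i\leq\eta$ and $e_i\geq1$ for $i>\eta$, where $1\leq\eta\leq\Gamma$. We write $n=\Gamma-\eta$.

\begin{theorem}\label{t1}
The capacity satisfies
\[C\geq\frac{1}{\Gamma-\eta+1},\]
with equality if and only if $e_i\geq k_i$ for every $i>\eta$.
\end{theorem}

\subsection{Achievability of Theorem \ref{t1}}
All our schemes have a common form. Two laws on subsets of a finite set are \emph{$e$-wise indistinguishable} if they agree on every $e$ membership indicators. Equivalently, they give the same mean to every polynomial of degree at most $e$ in the indicators. We say that a set \emph{avoids} another if they are disjoint.

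\begin{definition}
A \emph{template} for a class with parameters $(N,k,e)$ consists of
\begin{itemize}
\item two $e$-wise indistinguishable laws $F_0,F_1$ on the $k$-subsets of a set of $N$ positions;
\item for each $e$-set $z$ avoided with positive probability, a set $T(z)$ disjoint from $z$, such that $|T(z)\setminus s|=1$ for every $s\in\operatorname{supp}F_1$ avoiding $z$.
\end{itemize}
The set $z$ is \emph{merged} if $T(z)\subseteq s$ for every $s\in\operatorname{supp}F_0$ avoiding $z$. The \emph{merging probability} is
\[p=\frac1B\sum_{z\text{ merged}}F_0(S\cap z=\emptyset),\qquad B=\binom{N-k}{e}.\]
\end{definition}

Given a template for each class, the scheme is as follows.
\begin{enumerate}
\item For each $i$, the user independently draws a set of positions from $F_1$ if $i=V$, and from $F_0$ otherwise. It sends a bijection $\pi_i$ from the positions to $\Lambda_i$, chosen uniformly among those that map this set onto $S_i$.
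\item The server computes $z_i=\pi_i^{-1}(Z_i)$ and the sum $Y_i$ of the messages labelled by $\pi_i(T(z_i))$.
\item The server sends the sum of all $Y_i$ for which $z_i$ is merged, and sends every other $Y_i$ separately.
\end{enumerate}

\begin{proof}[\textbf{Proof of correctness}]
The user knows every merged $Y_i$ with $i\neq V$. Hence it obtains $Y_V$, either directly or by subtraction. Exactly one summand of $Y_V$ is new, and the user can subtract the others.
\end{proof}

\begin{proof}[\textbf{Proof of privacy}]
Given $V$, the pairs $(\pi_i,Z_i)$ are independent. If Class $i$ uses $F_j$, the pair $(\pi_i,Z_i)$ takes the value $(\pi,z)$ with probability
\[\frac{F_j(S\cap\pi^{-1}(z)=\emptyset)}{N_i!\,B_i}.\]
The event in the numerator involves $e_i$ positions, so its probability does not depend on $j$.
\end{proof}

The same formula shows that $z_i$ is merged with probability $p_i$. Therefore
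\begin{equation}\label{eq:ach}
\frac1C\leq1+\sum_{i=1}^{\Gamma}(1-p_i).
\end{equation}
Two templates suffice for Theorem \ref{t1}.

\emph{Disclosure template.} Let $F_0=F_1$ be concentrated on one $k$-set $s$, and let $T(z)$ be one position outside $s\cup z$. This works for every $e$, with $p=0$.

\emph{Parity template.} Let $e<k$. Take $e+1$ disjoint pairs of positions, each with one marked member, and $k-e-1$ further positions that are always held. These fit because $N\geq k+e+1$. Under $F_j$, one position of each pair is held, uniformly subject to the number of marked held positions having parity $j$. Any $e$ positions miss some pair, so the two laws are $e$-wise indistinguishable.

If an avoidable $z$ meets $e$ pairs, then exactly one set in each support avoids it, and the two sets differ in the remaining pair. Let $T(z)$ be the member of that pair held under $F_0$; then $z$ is merged. Otherwise let $T(z)$ be a whole pair missed by $z$. Every set in the support avoids exactly $e+1$ merged sets, so
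\begin{equation}\label{eq:parity}
p=(e+1)\Big/\binom{\mu-k+e}{e}>0.
\end{equation}

For $e=0$ this gives $p=1$. Hence \eqref{eq:ach} yields $1/C\leq n+1$, with strict inequality if $e_i<k_i$ for some $i>\eta$.

\subsection{Converse of Theorem \ref{t1}}
Fix a private scheme and a query $\omega$ of positive probability. Let $P_v$ be the law of $S$ given $Q=\omega$ and $V=v$. A set $Y$ is \emph{$v$-avoidable} if $P_v(S\cap Y=\emptyset)>0$.

\begin{lemma}\label{l:mom}
Suppose that $|Y\cap\Lambda_i|\leq e_i$ for every $i$ with $e_i<k_i$. Then $P_v(S\cap Y=\emptyset)$ does not depend on $v$.
\end{lemma}
\begin{proof}
Given $(V,S)$, the query is independent of $Z$. By privacy, for every $v$,
\begin{equation}\label{eq:post}
\Pr(Z=z\mid Q=\omega)=\frac{P_v(S\cap z=\emptyset)}{\prod_i B_i}.
\end{equation}
First suppose that $y_i=|Y\cap\Lambda_i|\leq e_i$ for all $i$. Summing the numerator over all $z\supseteq Y$ gives
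\[P_v(S\cap Y=\emptyset)\prod_i\binom{N_i-k_i-y_i}{e_i-y_i}.\]
The product is positive, which proves the claim for such $Y$.

The indicators of these events span the polynomials of degree at most $e_i$ in the membership indicators of each Class $i$. All such polynomials therefore have means independent of $v$. For a general $Y$ as in the statement, expand $\prod_{x\in Y}(1-\mathbf 1[x\in S])$. A product of more than $k_i$ distinct indicators of Class $i$ vanishes, and the remaining terms satisfy the degree bounds.
\end{proof}

Now also fix a value $z$ of $Z$ with positive probability given $\omega$. A set $X$ of non-vacant labels is \emph{free} if its messages are determined by the answer and the messages outside $X$. The empty set is free, and so is every subset of a free set.

\begin{lemma}\label{l:free}
If $X$ is free, the answer has length at least $|X|L$. If, moreover, $X\cap\Lambda_v=\emptyset$, the set $s$ avoids $X$, and $(v,s,z,\omega)$ recovers $w$, then $X\cup\{w\}$ is free.
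\end{lemma}
\begin{proof}
With the other messages fixed, the answer is an injective function of those in $X$. For the second claim, the messages outside $X\cup\{w\}$ include those in $s$. Together with the answer they determine $W^{(w)}$, and then the messages in $X$.
\end{proof}

Suppose that $e_i\geq k_i$ for all $i>\eta$. Start with $X=\emptyset$ and process the demands $v=\eta+1,\ldots,\Gamma,1$ in this order. Before each step, $X\cup z$ lies in the classes $i>\eta$ and is avoidable for some demand. By Lemma \ref{l:mom} it is $v$-avoidable. Choose $s\in\operatorname{supp}P_v$ avoiding it, and add a recovered label to $X$. The enlarged set is free, and $s$ still avoids $X\cup z$. At the end $|X|=n+1$, so every answer has length at least $(n+1)L$. This completes the proof of Theorem \ref{t1}.

\textbf{Note:} Example 2 of \cite{RRR} has $\Gamma=5$, $\eta=3$, $k_4=2$ and $k_5=3$, and \eqref{eq:RRR} gives $1/12$. Theorem \ref{t1} gives $1/3$, which is optimal if $e_4\geq2$ and $e_5\geq3$. The gain comes from letting the query use labels in the unidentifiable classes, which the scheme of \cite{RRR} does not do. We do not claim this rate for a user who has no labels there, or who must also hide its side information.

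\subsection{Classes with Few Vacancies}
The gain \eqref{eq:parity} is tiny when $\mu-k$ is large. We next determine when a substantial gain is possible. In the rest of the paper, $n\geq1$ and all classes $i>\eta$ have the same parameters $(\mu,k,e)$. Put
\[g=\mu-k,\qquad B=\binom{g+e}{e},\qquad\theta=\frac{k^{e+1/2}}{g^{e}}.\]

\begin{theorem}\label{t2}
For each $e\geq1$ there are positive constants $c_1,c_2,c_3$, depending only on $e$, such that
\begin{enumerate}
\item[(a)] $1/C\geq2-\sqrt{(e+1)!}\;\theta$;
\item[(b)] if $\theta\geq c_1$, then $1/C\leq1+c_2\,n\,g^{-1/(2e+1)}$;
\item[(c)] if $k>e$, then $1/C\leq1+n-c_3\,n\min\{1,\theta\}$.
\end{enumerate}
\end{theorem}

Thus, for fixed $\Gamma$ and $e$ and $g\to\infty$, the capacity tends to $1$ if $\theta\geq c_1$, and is at most $1/2+o(1)$ if $\theta\to0$. For $n=1$ and all $k>e$, the saving $2-1/C$ equals $\min\{1,\theta\}$ up to a factor depending only on $e$.

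\begin{example}\label{ex:grid}
Let $e=1$ and $m\geq2$. Arrange the positions as an $m\times m$ grid and $m$ blocks of size $m^2$, and choose $j\in[m]$ uniformly. Under both laws the user holds block $j$ and no other block. It also holds the whole grid, except for row $j$ under $F_0$ and column $j$ under $F_1$. Each position is held with the same probability under both laws.

If the vacancy lies in block $i$, then $j\neq i$, and we let $T$ be row $i$. This row is fully held under $F_0$ and lacks one cell under $F_1$. If the vacancy is a cell, let $T$ be another cell of the same column. That cell is held under $F_0$ and missing under $F_1$.

Hence $p=1$, and $C=1$ for $\mu=m^3+m^2-1$ and $k=2m^2-m$. For instance, with $\mu=1099$ the capacity is $1$ at $k=190$, while (a) gives $1/C>1.88$ at $k=20$.
\end{example}

\subsection{Achievability of Theorem \ref{t2}}
For general $e$, the vacancies jointly select a row. We match the moments of the two laws by a convexity argument.

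\begin{lemma}\label{l:grid}
For each $e\geq1$ there is an integer $K\geq2$ with the following property. Let $m\geq2e^2$ and $b\geq1$ be integers, and put $r=\binom me$ and $J=Kr^2$. If $eb+J\leq k$ and $mb+J<g$, then there is a template with
\[p\geq\left(\frac{(m-2e)b}{g+e}\right)^{e}.\]
\end{lemma}

\begin{proof}
Divide the $g+k+e$ positions into $m$ blocks of size $b$, one row of $Kr$ cells for each $e$-subset $I\subseteq[m]$, a reservoir of size $k$, and at least $e+1$ spare positions. Spare positions are never held. We ignore the reservoir until Step 4.

\emph{Step 1: States.} A \emph{state} $\sigma=(x,y)$ consists of the indicator vector $y$ of a set $H\subseteq[m]$ with $|H|\leq e$, and of numbers $x_I\in\{0,1/e,\ldots,1\}$, at most $e$ of them nonzero. We require that
\begin{equation}\label{eq:safe}
x_I=0\quad\text{whenever } I\cap H=\emptyset.
\end{equation}
A state produces a random set in one of two modes. In mode 0, exactly the blocks in $H$ are held, and each cell of row $I$ is missing independently with probability $x_I$. Mode 1 is the same, except that each row disjoint from $H$ independently loses exactly one uniformly chosen cell.

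\emph{Step 2: Moments.} Consider the event that $a_I$ specified cells of each row $I$ are missing and that some specified block positions are held. Let $Y$ be the set of blocks containing those positions. In mode 0 the event has probability
\[x^ay^Y=\prod_Ix_I^{a_I}\prod_{i\in Y}y_i.\]
In mode 1, the factor of a row disjoint from $H$ is replaced by $1/(Kr)$ if $a_I=1$, and by $0$ if $a_I\geq2$. For $e$-wise indistinguishability it suffices to match these probabilities for monomials $x^ay^Y$ of degree at most $e$.

Permutations of $[m]$ act on the nonconstant monomials of this form. Each involves at most $e^2$ elements of $[m]$, so the set of orbits is the same for all $m\geq m_0=2e^2$. For an orbit $\tau$, let $\phi_\tau(\sigma)$ and $\psi_\tau(\sigma)$ be the sums over $\tau$ of the probabilities in modes 0 and 1. If a uniformly random permutation is first applied to $\sigma$, the probabilities for each monomial of $\tau$ become $\phi_\tau(\sigma)/|\tau|$ and $\psi_\tau(\sigma)/|\tau|$.

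Let $\Sigma$ be the finite set of states for $m=m_0$, extended by zeros when $m$ is larger. The vectors $\phi(\sigma)$, $\sigma\in\Sigma$, do not depend on $m$, $b$ or $K$.

A monomial contributes to $\psi_\tau(\sigma)-\phi_\tau(\sigma)$ only if it is the product of the variables of $l\geq1$ distinct rows disjoint from $H$ and a monomial in the at most $2e$ nonzero variables of $\sigma$. There are at most $r^l\binom{3e}{e}$ such monomials, each contributing at most $(Kr)^{-l}$. Hence
\begin{equation}\label{eq:close}
0\leq\psi_\tau(\sigma)-\phi_\tau(\sigma)\leq\binom{3e}{e}\Big/(K-1).
\end{equation}

\emph{Step 3: The vectors $\phi(\sigma)$ affinely span their space.} It suffices to show, for $m=m_0$, that a nonzero polynomial $f=\sum_ax^af_a(y)$ of degree at most $e$, multilinear in $y$, is nonzero at some state.

Choose $a$ with $f_a\neq0$, and let $I_1,\ldots,I_l$ be the rows with $a_I>0$. Let $y^Y$ be a monomial of maximal degree in $f_a$, so that $|Y|\leq e-l$. Each $I_j$ then has an element outside $Y$. Set $y_i=1$ at one such element of each $I_j$, and $y_i=0$ at all other $i\notin Y$. By maximality, the coefficient of $y^Y$ is unchanged. Hence some $0/1$ assignment on $Y$ makes $f_a(y)\neq0$. The resulting $H$ has at most $e$ elements and meets every $I_j$.

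Fix this $y$ and set $x_I=0$ for all other rows. What remains of $f$ is a nonzero polynomial of degree at most $e$ in $x_{I_1},\ldots,x_{I_l}$. It is nonzero somewhere on $\{0,1/e,\ldots,1\}^l$, which gives the required state.

\emph{Step 4: The template.} By Step 3, the average of the vectors $\phi(\sigma)$, $\sigma\in\Sigma$, is an interior point of their convex hull. By \eqref{eq:close}, for a sufficiently large $K$ depending only on $e$, the average of the $\psi(\sigma)$ also lies in this hull. Write it as a convex combination $\sum_\sigma\lambda_\sigma\phi(\sigma)$.

For $F_0$, draw $\sigma$ from $\lambda$, permute it at random, and use mode 0. For $F_1$, draw $\sigma$ uniformly from $\Sigma$, permute it at random, and use mode 1. By Step 2, the two laws are $e$-wise indistinguishable.

The number $t$ of positions held so far is at most $eb+J\leq k$. Add a uniformly random $(k-t)$-subset of the reservoir. Given the earlier choices, $l$ specified reservoir positions are all held with probability $\binom{k-t}{l}/\binom kl$. This is a polynomial of degree $l$ in the earlier indicators, so $e$-wise indistinguishability is preserved.

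If $z$ has one position in each of $e$ distinct blocks, with index set $I$, let $T(z)$ be row $I$. A set avoiding $z$ has $H\cap I=\emptyset$. By \eqref{eq:safe}, row $I$ is fully held in mode 0, and it lacks exactly one cell in mode 1. Thus $z$ is merged. For every other $z$, let $T(z)$ be a spare position outside $z$. Each set in the support avoids at least $\binom{m-e}{e}b^e$ merged sets. Dividing by $B\leq(g+e)^e/e!$ gives the bound.
\end{proof}

We now apply \eqref{eq:ach}, with $p_i=1$ for $i\leq\eta$. Implied constants depend only on $e$.

For (b), we may assume that $g$ is large, since otherwise Theorem \ref{t1} gives the claim for a suitable $c_2$. Take
\[m=\lfloor g^{1/(2e+1)}\rfloor,\qquad b=\lfloor(g-1-J)/m\rfloor.\]
Then $J\leq Kg^{2e/(2e+1)}$ and $eb+J\leq(2e+K)g^{2e/(2e+1)}$. This is at most $k$ if $\theta\geq c_1=(2e+K)^{e+1/2}$. Lemma \ref{l:grid} gives $p\geq1-O(g^{-1/(2e+1)})$.

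For (c), put $t=\min\{k,g\}$. If $t$ is bounded in terms of $e$, then \eqref{eq:parity} already gives $p=\Omega(\min\{1,\theta\})$. Otherwise take
\[m=\left\lfloor\left(\frac{t}{4K}\right)^{1/(2e)}\right\rfloor,\qquad b=\left\lfloor\min\left\{\frac{k}{2e},\frac{g}{2m}\right\}\right\rfloor.\]
Since $J\leq t/4$, Lemma \ref{l:grid} applies and gives $p=\Omega(\min\{1,(mk/g)^e\})$. If $k\leq g$, then $(mk/g)^e=\Omega(\theta)$. If $k>g$, the minimum equals $1$. This proves (c).

\subsection{Converse of Theorem \ref{t2}}
A \emph{transversal} of a family of sets is a set meeting every member.

\begin{lemma}\label{l:branch}
Consider a family of sets of size at most $\kappa$, and a set $Y_0$. At most $\kappa^l$ inclusion-minimal transversals $Y$ satisfy $Y\supseteq Y_0$ and $|Y\setminus Y_0|=l$.
\end{lemma}
\begin{proof}
The case $l=0$ is clear. If $l\geq1$ and such a $Y$ exists, some member of the family avoids $Y_0$. Every such $Y$ contains one of its at most $\kappa$ elements. Add that element to $Y_0$ and use induction.
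\end{proof}

Condition on $Q=\omega$ and on the vacancies $z'$ outside Class $\Gamma$. Let $F_0$ and $F_1$ now denote the conditional laws of $S_\Gamma$ given $V=1$ and $V=\Gamma$, respectively. Applying Lemma \ref{l:mom} to $z'\cup Y$, for $Y\subseteq\Lambda_\Gamma$ with $|Y|\leq e$, shows that they are $e$-wise indistinguishable. By \eqref{eq:post}, the conditional probability of $Z_\Gamma=z$ is $F_1(S\cap z=\emptyset)/B$.

Call $z$ \emph{cheap} if the corresponding answer is shorter than $2L$. Let $U(z)$ be the set of $w\in\Lambda_\Gamma\setminus z$ such that $z\cup\{w\}$ is avoidable under $F_1$ but not under $F_0$. We make three observations.

First, let $z$ be cheap and let $s\in\operatorname{supp}F_1$ avoid $z$. Extend $s$ to a set in $\operatorname{supp}P_\Gamma$ avoiding $z'$, and let $w$ be a label that it recovers. Then $\{w\}$ is free. If $z\cup\{w\}$ were avoidable under $F_0$, Lemma \ref{l:free} with $v=1$ would give a free set of size two. This is impossible, so $w\in U(z)$. Therefore, for cheap $z$,
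\begin{equation}\label{eq:union}
F_1(S\cap z=\emptyset)\leq\sum_{w\in U(z)}F_1\big(S\cap(z\cup\{w\})=\emptyset\big).
\end{equation}

Second, put $\rho(z)=F_0(z\subseteq S)=F_1(z\subseteq S)$, so that $\sum_z\rho(z)=\binom ke$. Let $Y=z\cup\{w\}$ with $w\in U(z)$. The inclusion--exclusion expansions of $F_j(S\cap Y=\emptyset)$, $j=0,1$, agree except in their last term, and the probability under $F_0$ is zero. Hence
\[F_1(S\cap Y=\emptyset)=|F_1(Y\subseteq S)-F_0(Y\subseteq S)|\leq\rho(z).\]

Third, every $e$-subset of this $Y$ is avoidable under $F_1$, and hence under $F_0$. So $Y$ is a minimal transversal of $\operatorname{supp}F_0$. Lemma \ref{l:branch} gives
\[\sum_z|U(z)|\leq(e+1)k^{e+1}.\]

The left side of \eqref{eq:union} is at most $\min\{1,|U(z)|\rho(z)\}\leq\sqrt{|U(z)|\rho(z)}$. By the Cauchy--Schwarz inequality and $B\geq g^e/e!$,
\begin{align*}
\Pr(Z_\Gamma\text{ is cheap}\mid\omega,z')&\leq\frac1B\sqrt{(e+1)k^{e+1}\binom ke}\\
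&\leq\sqrt{(e+1)!}\;\theta.
\end{align*}
Every answer has length at least $L$, so (a) follows.

\begin{remark}\label{r:log}
A set in $\operatorname{supp}F_0$ that avoids $z$ contains $U(z)$, so $|U(z)|\leq k$. The same proof therefore gives $1/C\geq2-k(k/g)^e$. If $k\leq\mu/3$ and $e\geq2\log_2k$, this yields $1/C\geq2-1/k$.
\end{remark}

\subsection{Sparse Side Information}
Further below the threshold, the download grows in proportion to the number of classes with vacancies.

\begin{theorem}\label{t3}
Fix $\Gamma$, $\eta$, $e$ and $0<\alpha<1$. If $\mu\to\infty$ with $k\leq\mu^\alpha$, then
\[\liminf\frac1C\geq n+1-\left\lfloor\frac{n\alpha}{e(1-\alpha)}\right\rfloor.\]
In particular, $C\to1/(\Gamma-\eta+1)$ if $\alpha<e/(n+e)$.
\end{theorem}

\begin{proof}
Implied constants here depend only on $\Gamma$ and $e$. Fix $\omega$, and let $\mathcal S_v$ be the family of restrictions of the sets in $\operatorname{supp}P_v$ to the classes $i>\eta$. Its members have size $nk$.

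Given $z$, run the process from the converse of Theorem \ref{t1}, with one change. While $X\cup z$ is not $v$-avoidable, choose and record a minimal transversal $Y\subseteq X\cup z$ of $\mathcal S_v$. The set $Y$ is avoidable for some other demand. By Lemma \ref{l:mom}, it has $e+1$ elements in some class, namely all the vacancies of that class and its one label in $X$. Delete this label from $X$.

Each class suffers at most one deletion. If there are $d$ deletions, the final free set has size $n+1-d$.

Let $1\leq h\leq n$. Let $\mathcal K$ be the family of sets of size at most $n(e+1)$ that are unions of $h$ minimal transversals, each of some $\mathcal S_v$. This family depends on $\omega$ but not on $z$. It has $O(k^j)$ members of size $j$. Indeed, for each transversal in turn there are $O(1)$ choices of $v$, of its size, and of its intersection with the previous union. Lemma \ref{l:branch} then allows at most $nk$ choices per new element.

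If $d\geq h$, the union of the first $h$ recorded sets is a member of $\mathcal K$ with $l\geq eh$ vacant labels and at most $n$ others. Given $\omega$, any specified $l$ labels are all vacant with probability at most $(e/g)^l$, as one sees by conditioning on $S$. For large $\mu$ we have $k\leq g$, and a union bound gives
\begin{align*}
\Pr(d\geq h\mid\omega)&\leq\sum_{l=eh}^{en}O(k^{n+l}g^{-l})\\
&=O\big(\mu^{n\alpha-eh(1-\alpha)}\big).
\end{align*}
This tends to zero, uniformly over schemes and queries, when $h>n\alpha/(e(1-\alpha))$. Lemma \ref{l:free} gives the bound, and Theorem \ref{t1} gives the last statement.
\end{proof}

\section{Schemes with a Small Failure Probability}
The converses above rely on recovery for every possible side information set, however unlikely. We now keep privacy perfect, but allow \eqref{eq:rec} to fail on values of $(V,S,Z,Q)$ of total probability $\varepsilon$. In contrast to Remark \ref{r:log}, polynomially many vacancies can then be tolerated.

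\begin{theorem}\label{t4}
Let the classes $i>\eta$ have parameters $(\mu,k,e)$ with $k\leq\mu/9$.
\begin{enumerate}
\item[(a)] There is a private scheme of rate one with $\varepsilon\leq15ne^2/k$.
\item[(b)] Every private scheme with failure probability $\varepsilon$ satisfies
\[\frac1R\geq1+\frac{e^2}{e^2+2k}-2\left(\frac34\right)^{e}-(2\Gamma+1)\varepsilon.\]
\end{enumerate}
Hence, for fixed $\Gamma$ and $k\to\infty$, schemes with $R\to1$ and $\varepsilon\to0$ exist if and only if $e^2/k\to0$.
\end{theorem}

\subsection{Achievability of Theorem \ref{t4}}
Let $M=\lfloor k/e^2\rfloor$. We may assume that $M\geq2$, since otherwise the bound exceeds $1$. Following the idea of \cite{Spalek}, take the $e+2$ nodes $0,1,M,4M,\ldots,e^2M$, with weights
\[\gamma_x=\prod_{x'\neq x}(x-x')^{-1},\]
where $x'$ ranges over the nodes. By Lagrange interpolation, $\sum_x\gamma_xf(x)=0$ whenever $\deg f\leq e$. The positive and negative parts of $\gamma$, once normalized, are therefore two laws with equal moments up to order $e$. The weights $\gamma_0$ and $\gamma_1$ have opposite signs. Let $\nu_j$ be the law that gives positive mass to $j\in\{0,1\}$.

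Direct calculation gives $|\gamma_1|\geq|\gamma_0|=M^{-e}(e!)^{-2}$ and, for $1\leq i\leq e$,
\[\frac{|\gamma_{Mi^2}|}{|\gamma_0|}=\frac{2}{Mi^2-1}\cdot\frac{(e!)^2}{(e-i)!\,(e+i)!}\leq\frac{4}{Mi^2}.\]
Hence $\nu_j(j)\geq1-7/M\geq1-14e^2/k$.

Take a row of $k$ positions and a disjoint reservoir of $k$ positions. Under $F_j$, draw $x$ from $\nu_j$. Hold the row except for $x$ uniformly chosen positions, together with $x$ uniformly chosen reservoir positions. Given $x$, a product of at most $e$ indicators has a mean that is a polynomial of degree at most $e$ in $x$. So $F_0$ and $F_1$ are $e$-wise indistinguishable.

Use these laws for the classes $i>\eta$ in the scheme of Section III-A, and the parity template for the others. Let $T(z)$ be the row minus $z$, and send only $\sum_iY_i$. The proof of privacy is unchanged. Recovery succeeds unless some class draws $x\neq j$, or the one missing row position of the desired class is vacant. These events have total probability at most $14ne^2/k+e/g\leq15ne^2/k$.

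\subsection{Converse of Theorem \ref{t4}}
Condition on $(\omega,z')$, and define $F_0$, $F_1$ and cheap sets as in the converse of Theorem \ref{t2}. Call $z$ \emph{active} if it is cheap and some side information set succeeds there for demand $1$.

For active $z$, let $T(z)$ be the set of labels recovered there for demand $\Gamma$, over all side information sets. By Lemma \ref{l:free}, every set that succeeds for demand $1$ contains $T(z)$. In particular, $|T(z)|\leq k$. Every set that succeeds for demand $\Gamma$ misses a label of $T(z)$.

Put $h=\lfloor e/2\rfloor$ and $d=e-h$, and let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$. Define
\[f(x)=\frac{\mathcal T_d(1+2(1-x)/k)}{\mathcal T_d(1+2/k)}.\]
Then $f(0)=1$. Since $\mathcal T_d(1+2/k)\geq1+2d^2/k$, we also have $|f(x)|\leq2k/(e^2+2k)$ for $1\leq x\leq k$.

Let $G=f(|T(Z_\Gamma)\setminus S_\Gamma|)$ if $Z_\Gamma$ is active, and $G=0$ otherwise. Let $\varepsilon_v$ be the failure probability given $V=v$. Let $\delta$ be the probability that the answer has length at least $2L$; by privacy, it does not depend on $V$. Averaging over $(\omega,z')$, we get
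\begin{align}
\mathbb E[G\mid V=1]&\geq1-\delta-2\varepsilon_1,\label{eq:G1}\\
\mathbb E[G\mid V=\Gamma]&\leq\frac{2k}{e^2+2k}+\varepsilon_\Gamma.\label{eq:G2}
\end{align}

We show that these two means are close. Given $(\omega,z')$, they are the means under $F_0$ and $F_1$ of
\[\Phi(s)=\frac1B\sum_{z\text{ active}}\mathbf 1[s\cap z=\emptyset]\,f(|T(z)\setminus s|).\]
Replace $\mathbf 1[s\cap z=\emptyset]$ by $\sum_{j=0}^h(-1)^j\binom{|s\cap z|}{j}$. This turns $\Phi$ into a polynomial of degree at most $h+d=e$, which has the same mean under both laws. By the Bonferroni inequalities, the replacement changes $\Phi(s)$ by at most
\begin{align*}
\frac1B\sum_z\binom{|s\cap z|}{h+1}&=\frac{\binom{\mu+e}{e}}{\binom{g+e}{e}}\binom{e}{h+1}\frac{\binom{k}{h+1}}{\binom{\mu+e}{h+1}}\\
&\leq\left(\frac{\mu}{g}\right)^{e}2^e\left(\frac k\mu\right)^{e/2}\leq\left(\frac34\right)^{e},
\end{align*}
where the sum is over all $e$-subsets of $\Lambda_\Gamma$. So the left sides of \eqref{eq:G1} and \eqref{eq:G2} differ by at most $2(3/4)^e$. Since $\varepsilon_1+\varepsilon_\Gamma\leq\Gamma\varepsilon$,
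\[\delta\geq\frac{e^2}{e^2+2k}-2\left(\frac34\right)^e-2\Gamma\varepsilon.\]
An answer shorter than $L$ always fails, so $D/L\geq1-\varepsilon+\delta$. This proves (b).

\section{Conclusion}
The benefit of identifiable side information depends on the user's knowledge of the catalogue, and not only on its knowledge of its own labels. For one-round schemes with perfect privacy of the class, we determined exactly when the capacity is $1/(\Gamma-\eta+1)$. For classes with equal parameters, we located the thresholds for rate one in the regimes of Theorems \ref{t2} and \ref{t4}. The following questions remain open.
\begin{itemize}
\item For $n\geq2$, fixed $e$, and $k\approx\mu^\alpha$ with $e/(n+e)\leq\alpha<2e/(2e+1)$, our bounds do not determine the limiting capacity.
\item Example \ref{ex:grid} has rate exactly one, whereas Lemma \ref{l:grid} only approaches it on average. We do not know whether $k=O(\mu^{2e/(2e+1)})$ suffices for rate exactly one when $e\geq2$.
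\item Collaborating users, as in \cite{RRR}, can certify to one another that certain labels are in use. It would be interesting to know how this moves the thresholds.
\end{itemize}

\end{document}
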